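\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ti}{T_{\rm ind}}

\title{The Price of Unknown Speeds: Optimal Asynchronous Nonconvex\\ Optimization with Heavy-Tailed Noise and\\ Sample-Dependent Computation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study asynchronous smooth nonconvex optimization when the gradient noise has a bounded $p$th moment, $p\in(1,2]$, the worker speeds are unknown, and the time needed for a stochastic gradient may depend on its sample.
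For small target error and high dimension, we determine the optimal worst-case running time for every speed profile, up to a factor depending only on $p$, among algorithms that remain correct at all speeds.
It is the known complexity for sample-independent times with one new term, which is paid once if the speeds are fixed and again whenever they are permuted among the workers.
One algorithm attains the bound without knowing the speeds, even against a scheduler that sees all samples.
For fixed speeds and $p=2$, the new term costs a factor that stays bounded as the target error $\eps$ tends to zero.
For $p<2$ it can dominate: if half of the workers are stragglers, the best time with arbitrarily many workers is of order $\eps^{-p/(p-1)}$ instead of $\eps^{-2}$.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{align}\label{prob}
\min_{x\in\R^d} f(x),
\end{align}
where $f$ is $L$-smooth, possibly nonconvex, and has initial gap at most $\Delta$.
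A server looks for a point $\hat x$ with $\E\|\nabla f(\hat x)\|\le\eps$.
It is helped by $n$ workers that return unbiased stochastic gradients whose noise has $p$th moment at most $\sigma^p$.
The workers need at most $\tau_1\le\dots\le\tau_n$ units of time per gradient. The server knows neither these numbers nor which worker is which.
Throughout, we write
\begin{align}\label{eq:KB}
K=\left\lceil\frac{L\Delta}{\eps^2}\right\rceil,\qquad
B=\left\lceil\Big(\frac{\sigma}{\eps}\Big)^{\frac{p}{p-1}}\right\rceil,\qquad
V_j=\sum_{i=1}^j\frac1{\tau_i}.
\end{align}

The wall-clock theory of this problem grew out of the analyses of asynchronous SGD in \cite{mishchenko,koloskova}.
For $p=2$, Tyurin and Richt\'arik \cite{rennala} found the optimal time complexity and attained it with Rennala SGD.
Ringmaster ASGD \cite{ringmaster} attains it as well, and Tyurin \cite{tyurin} treated speeds that vary in time.
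Wu and Luo \cite{wuluo} extended the theory to $p\in(1,2]$, building on sequential results for heavy-tailed noise \cite{zhang,hubler,liuzhou}; see also \cite{sun}.
For fixed speeds, their optimal time is of order
\begin{align}\label{eq:ind}
\Ti(\tau)=K\min_{m\in[n]}\Big(\tau_m+\frac{B}{V_m}\Big).
\end{align}
These methods adapt to unknown speeds by using the gradients that arrive early and dropping the others.

This is justified when the arrival time of a gradient says nothing about its value.
The bound ``at most $\tau_i$'' does not imply such independence, and long sequences or long rollouts are natural reasons for it to fail.
Heavy tails make the issue more serious.
An event of probability $1/B$ can carry the whole of a gradient of norm about $\eps$, so a method that misses this tiny fraction of the samples can miss everything.
Waiting for every sample avoids the bias, but then the slowest worker sets the pace.
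The server cannot tell whether an answer is late because of the worker or because of the sample.

Random computation times are studied in \cite{mindflayer,begunov}, and the latter assumes explicitly that they are independent of the samples.
Dahan et al.~\cite{dahan} analyze a momentum method under data-dependent delays with bounded stochastic gradients.
Jiang et al.~\cite{jiang} allow such delays in a variance-reduced method, and Alistarh et al.~\cite{alistarh} study shared-memory SGD against an adaptive scheduler.
To our knowledge, it has remained open whether \eqref{eq:ind} can be reached with unknown speeds once independence is dropped, and what replaces it otherwise.

We answer both questions.
We also allow the speeds to be permuted among the workers during the run, in at most $J\le K$ phases; the fixed computation model is the case $J=1$.
The answer is
\begin{align}\label{eq:star}
T^\star(\tau,J)=\min_{1\le j\le m\le n}\left\{K\Big(\tau_m+\frac{B}{V_j}\Big)+JB\tau_j\log\Big(1+\frac{n-m}{\tau_jV_j}\Big)\right\}.
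\end{align}
Our contributions are the following.
\begin{itemize}[leftmargin=0.5cm,itemsep=0pt]
\item We give an asynchronous method that finds an $\eps$-stationary point in time $O_p(T^\star(\tau,J))$ for all $\tau$ and $J\le K$ at once.
It uses $n,L,\Delta,\sigma,p,\eps$ but neither $\tau$ nor $J$. It never interrupts a worker, and it tolerates a scheduler that sees every sample.
\item We prove a matching lower bound on the worst-case running time of every randomized algorithm that is correct at all speeds.
It requires $\eps\le c\min\{\sigma,\sqrt{L\Delta}\}$ and $d\ge CK\log(nKB)$.
For $J=1$ it holds even if each computation time is a fixed function of the worker and of its current sample.
\item The formula separates finite variance from heavy tails.
For $p=2$, $J=1$, $\eps\le\sigma$ and $\sigma^2\log n=O(L\Delta)$, the rate \eqref{eq:ind} survives without independence.
If half of the workers are at least $B$ times slower than the rest, the best speedup over one fast worker is of order $\min\{n,B,K/J\}$ instead of $\min\{n,B\}$.
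For $p<2$ the new cap is polynomially smaller already at $J=1$. For $J=K$ no speedup is left.
\item For this half-straggler profile and $J=1$, the new term persists up to logarithmic factors even if only the expected running time is measured and $f$ is a one-dimensional quadratic.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

We state the assumptions on problem \eqref{prob} and then describe the computation model.
Logarithms are natural. The letters $c,C$ denote positive absolute constants, and a subscript $p$ indicates dependence on $p$ only.

\begin{asm}\label{ass:smooth}
The gradient of $f:\R^d\to\R$ is $L$-Lipschitz, and the initial point $x_0=0$ satisfies $f(x_0)-\inf f\le\Delta$.
\end{asm}

\begin{asm}[\cite{zhang}]\label{ass:noise}
The oracle $G(x;\xi)$, $\xi\sim\mathcal D$, satisfies $\E\, G(x;\xi)=\nabla f(x)$ and $\E\|G(x;\xi)-\nabla f(x)\|^p\le\sigma^p$ for all $x$, where $p\in(1,2]$ and $\sigma>0$.
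\end{asm}

An \emph{instance} is a pair $(f,G)$ satisfying both assumptions.
A \emph{job} is one oracle call made by one worker, and a worker runs one job at a time.
Communication takes no time, as in \cite{rennala,wuluo}.

\begin{asm}\label{ass:sched}
The sample of a job is drawn when the job starts, independently of the past.
A \emph{scheduler} decides when the job is delivered. It may use the instance and the entire past, including the samples of running jobs.
Jobs have positive duration, and finitely many of them start in any bounded time interval.
Deliveries precede other events that occur at the same instant.
\end{asm}

A \emph{profile} is a vector $\tau$ with $0<\tau_1\le\dots\le\tau_n\le\infty$ and $\tau_1<\infty$.

\begin{dfn}\label{dfn:regular}
A run is \emph{$(\tau,J)$-regular on $[0,T]$} if $[0,T]$ can be cut into at most $J$ intervals, called phases, with the following property.
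For each phase, the workers can be relabeled so that no job of worker $i$ occupies more than $\tau_i$ units of that phase.
\end{dfn}

The case $J=1$ is the fixed computation model of \cite{mishchenko,wuluo} with unknown labels.
Larger $J$ corresponds to the part of the universal computation model \cite{tyurin} in which the stragglers change identity.

\begin{dfn}\label{dfn:sound}
An algorithm is \emph{sound} if, for every instance and every scheduler with bounded job durations, it stops almost surely and its output satisfies $\E\|\nabla f(\hat x)\|\le\eps$.
Its \emph{time complexity} at $(\tau,J)$ is the infimum of all $T$ such that, for every instance and scheduler, almost surely, it has stopped by time $T$ whenever the run is $(\tau,J)$-regular on $[0,T]$.
\end{dfn}

The guarantees in \cite{rennala,ringmaster,wuluo} have the same form: an error bound in expectation that does not involve the speeds, and a deterministic time bound that does.

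\begin{remark}
In \cite{wuluo} the complexity is written as $K\min_m(m+B)/V_m$, up to constants. This is within a factor $2$ of \eqref{eq:ind}.
Indeed, $m/V_m\le\tau_m$ always holds, and the smallest minimizer of $(m+B)/V_m$ satisfies $\tau_m\le(m+B)/V_m$ by the mediant inequality.
\end{remark}

\begin{remark}
Suppose that $J=1$ and the server knows each worker's bound. It can then assign fixed quotas and wait for all of them, which attains \eqref{eq:ind} under any scheduler.
So the last term of \eqref{eq:star} arises only when unknown speeds and sample dependence occur together.
\end{remark}

\section{The Algorithm and Main Results}\label{sec:alg}

Our method, Trust-NSGD, is Algorithm~\ref{alg}.
The server keeps a weight $w_S$ for each \emph{team} $S\subseteq[n]$. The initial weights are
\begin{align}\label{eq:prior}
\pi_S=\sum_{\alpha\in\mathcal A}\alpha\cdot\alpha^{|S|}(1-\alpha)^{n-|S|},
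\qquad \mathcal A=\big\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2(4n)\rceil}\big\},
\end{align}
and their sum is at most $1$.

In round $k$, the jobs started at $x_k$ are numbered in the order in which they \emph{start}.
Let $u_1\le u_2\le\dots$ be their start times, measured from the beginning of the whole run.
The \emph{deadline} of job $N$ is $(1+\frac1{32K})u_N$, and at that time the server performs \emph{check $N$}.
At this check, let $n_S$ be the number of jobs among $1,\dots,N$ that belong to members of $S$.
The team $S$ is \emph{complete} if these $n_S$ jobs have all been delivered. It is \emph{punctual} if each of them was delivered by its own deadline.

Given $rB$ vectors, their \emph{median of means} \cite{nemirovski,hsu} is computed as follows.
Average them in $r$ consecutive blocks of size $B$.
For each block mean, find the smallest closed ball centered at it that contains more than $r/2$ block means.
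Return the first block mean whose ball has the least radius.

\begin{algorithm}[t]
\caption{Trust-NSGD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsize $\eta$, block size $B$, number of rounds $K$
\STATE \underline{\textbf{server:}} \quad $w\gets\pi$
\FOR{$k=0,\dots,K-1$}
\STATE publish $x_k$ and set $N\gets0$
\REPEAT
\STATE $N\gets N+1$, and wait for the deadline of job $N$
\STATE $E_N\gets\sum_{S\text{ complete}}w_S\,{\rm e}^{n_S/B}$
\UNTIL{$E_N\ge2{\rm e}^4$}
\STATE among complete teams with $n_S\ge4B$, draw $\hat S$ with probability proportional to $w_S\,{\rm e}^{n_S/B}$
\STATE $v_k\gets$ median of means of the gradients from the first $B\lfloor n_{\hat S}/B\rfloor$ jobs of $\hat S$ in this round
\STATE $x_{k+1}\gets x_k-\eta v_k/\|v_k\|$ \quad (no move if $v_k=0$)
\STATE $w_S\gets\frac12\pi_S+\frac1{4{\rm e}^5}\,w_S\,{\rm e}^{n_S/B}\,\mathbf 1[S\text{ punctual}]$ for all $S$ \label{line:w}
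\ENDFOR
\STATE \textbf{Output:} $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$
\STATE \underline{\textbf{worker $i\in[n]$:}} \quad without pause, read the current iterate, compute a stochastic gradient, send it, and repeat
\end{algorithmic}
\end{algorithm}

A round therefore ends when teams of enough weight have done enough work with no answer missing.
The deadlines grow with the elapsed time, so the method needs no time scale as input.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{ass:smooth}--\ref{ass:sched}, run Algorithm~\ref{alg} with $\eta=\eps/L$ and with $K,B$ from \eqref{eq:KB}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every scheduler under which it stops almost surely, $\E\|\nabla f(\hat x)\|\le3000\eps$.
\item For every profile $\tau$ and every $J\in[K]$, its time complexity at $(\tau,J)$ is at most $400\,T^\star(\tau,J)$.
\end{enumerate}
\end{thm}

Replacing $\eps$ by $\eps/3000$ multiplies $K$ by at most $C$ and $B$ by at most $C_p$.
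By part (b), the method stops whenever job durations are bounded. This gives the following.

\begin{cor}\label{cor:upper}
There is a single sound algorithm whose time complexity is $O_p(T^\star(\tau,J))$ for all profiles $\tau$ and all $J\in[K]$.
\end{cor}

The next statement compares this bound with \eqref{eq:ind}.

\begin{cor}\label{cor:compare}
For every profile and every $J\in[K]$,
\[
\Ti(\tau)\le T^\star(\tau,J)\le\Big(1+\frac{JB\log n}{K}\Big)\Ti(\tau).
\]
If $n$ is even, $\tau_i=1$ for $i\le n/2$, and $\tau_i\ge B$ for $i>n/2$, then
\[
\Ti(\tau)=\Theta\Big(K+\frac{KB}n\Big),\qquad T^\star(\tau,J)=\Theta\Big(K+\frac{KB}n+JB\Big).
\]
\end{cor}

For $p=2$ and $\eps\le\sigma$ we have $B/K\le2\sigma^2/(L\Delta)$.
For $p<2$ the ratio $B/K$ grows like $\eps^{-(2-p)/(p-1)}$.
For example, take $p=3/2$, $J=1$ and $n\ge B$ in the second part. The optimal time then has order $\eps^{-3}$, against $\eps^{-2}$ under independence.

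\begin{remark}
The $2^n$ weights need not be stored.
The prior is a combination of $O(\log n)$ product measures. The factors in line~\ref{line:w} preserve product form, and each round adds one copy of the prior.
So a check costs $O(nK\log n)$ scalar operations.
Drawing $\hat S$ by rejection has the same expected cost, by Lemma~\ref{lem:mass} below.
The server does store the gradients of the current round.
\end{remark}

\section{The Complexity Analysis}\label{sec:analysis}

Theorem~\ref{thm:upper} follows from four lemmas, which are proved in Appendix~\ref{app:upper}.
The first concerns the weights.

\begin{lem}\label{lem:mass}
At all times, $w_S\ge\pi_S/2$ for all $S$ and $\sum_Sw_S\le1$.
When a round ends, the complete teams with $n_S\ge4B$ contribute at least $E_N/2\ge{\rm e}^4$ to $E_N$.
\end{lem}

For a fixed team, the samples taken in order of start are i.i.d.\ under every scheduler.
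The chance that their median of means is inaccurate decays faster than the reward ${\rm e}^{n_S/B}$ grows.
So the scheduler can hardly end a round by means of inaccurate teams.

\begin{lem}\label{lem:error}
In the setting of Theorem~\ref{thm:upper}(a), we have $\E\|v_k-\nabla f(x_k)\|\le1400\eps$ for every $k$.
\end{lem}

Part (a) then follows from the usual descent inequality for normalized steps.
For part (b), fix $j\le m$ with $\tau_m<\infty$, and set
\begin{align}\label{eq:Phi}
\lambda=\log\Big(1+\frac{n-m}{\tau_jV_j}\Big),\qquad
\Phi(z)=\sum_{S\subseteq[m]}\pi_S\exp\Big(\frac zB\sum_{i\in S}\frac1{\tau_i}\Big).
\end{align}
The value $\Phi(z)$ is the weight that teams made of the $m$ fastest workers earn in $z$ units of time.
Since $\pi_S$ depends only on $|S|$, it is the same for every labeling.

\begin{lem}\label{lem:Phi}
If $z,y\ge0$ and $\Phi(z)\le{\rm e}^y$, then $z\le4(y+2)B/V_j+9B\tau_j\lambda$.
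\end{lem}

Once the slack in the deadlines exceeds $\tau_m$, these teams stay punctual within a phase.
They lose a constant factor per round and gain weight for as long as a round lasts.
The total weight never exceeds $1$, so the time spent in a phase is bounded.

\begin{lem}\label{lem:phase}
Let $T\ge64K\tau_m$ and $D=T/(32K)$.
Suppose that the run is $(\tau,J)$-regular on $[0,T]$ and has not stopped by time $T$.
Let $I$ be the intersection of a phase with $[T/2,T]$, and let $k_I$ be the number of updates in the interior of $I$. Then
\[
|I|\le(2k_I+6)D+(28k_I+72)\frac B{V_j}+27B\tau_j\lambda .
\]
\end{lem}

Summing over the phases gives part (b).

\paragraph{Discussion}
The methods of \cite{rennala,ringmaster,wuluo} accept each gradient according to its own delay, and their proofs use that an accepted gradient is conditionally unbiased.
Our argument differs in two respects.
\begin{itemize}[leftmargin=0.5cm,itemsep=0pt]
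\item We accept only whole initial segments of a team's jobs, and we pay for the choice of the team through its weight.
This borrows from the method of mixtures and from testing by betting \cite{robbins,ramdas}.
\item The weights are carried from round to round, by a variant of the fixed-share update \cite{herbster}.
This is why the cost of finding dependable workers is multiplied by $J$ and not by $K$.
\end{itemize}

\section{The Lower Complexity Bounds}\label{sec:lower}

We now show that \eqref{eq:star} cannot be improved. No span or zero-respecting condition is imposed.

\begin{dfn}\label{dfn:alg}
An \emph{algorithm} may at any time start a job at any point on an idle worker, abandon a running job, or stop and output any point.
Its decisions are measurable functions of a random seed, the clock, and the answers delivered so far, together with their workers and delivery times.
It may be designed with knowledge of $n,d,L,\Delta,\sigma,p,\eps,\tau$ and $J$.
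\end{dfn}

\subsection{The Worst-Case Running Time}

\begin{thm}\label{thm:lower}
Let $\eps\le c\min\{\sigma,\sqrt{L\Delta}\}$ and $d\ge CK\log(nKB)$.
For every profile $\tau$ and every $J\in[K]$, every sound algorithm has time complexity at least $c_pT^\star(\tau,J)$ at $(\tau,J)$.

For $J=1$, it is enough to consider schedulers under which worker $i$ takes time $t_i(\xi)$, for fixed bounded functions $t_i$.
If an algorithm is sound for these schedulers, then there are an instance, a permutation $\varpi$ and functions $t_i\le\tau_{\varpi(i)}$ under which it runs longer than $c_pT^\star(\tau,1)$ with positive probability.
\end{thm}

The proof is in Appendix~\ref{app:lower}.
We use a chain-like objective in the spirit of Carmon et al.~\cite{carmon}, together with the Bernoulli oracle of Arjevani et al.~\cite{arjevani}, as do \cite{rennala,wuluo}.
Progress then requires samples that have probability about $1/B$, and the scheduler makes these samples slow.

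The new step is to let the $n-m$ slowest workers act as spares. They run fast, and they take over the label of any fast worker that draws such a sample.
To keep one label with time bound $\tau_j$ occupied until time $T$, about $\exp(T/(B\tau_j))-1$ spares are needed on average, and this produces the logarithm in \eqref{eq:star}.
While the spares last, the run is indistinguishable from one with profile $\tau$. The algorithm must therefore stop, although it has learned too little.
Hiding random outcomes by stalling their owners is a familiar device in lower bounds for randomized consensus \cite{aspnes,barjoseph}.

\subsection{The Expected Running Time}

Theorem~\ref{thm:lower} uses that the time bound holds almost surely and that correctness does not depend on the speeds.
For the half-straggler profile, we can drop both requirements at a polylogarithmic loss.

\begin{thm}\label{thm:expected}
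Let $d=1$ and $\eps\le c\min\{\sigma,\sqrt{L\Delta}\}$.
Consider the schedulers under which every job takes at most $B$ units of time, and the jobs of some $\lceil n/2\rceil$ workers, fixed in advance, take one unit.
Suppose that an algorithm satisfies $\E\|\nabla f(\hat x)\|\le\eps$ for all quadratic instances and all these schedulers.
Then for one of them its expected running time is at least
\[
c_p\,B\big/\log^{\frac p{p-1}}(8n).
\]
\end{thm}

Table~\ref{tab} places these results next to the earlier ones.

\begin{table}[t]
\centering
\caption{Time complexities for finding an $\eps$-stationary point. The earlier results are shown for fixed speeds.}\label{tab}
\vskip0.15cm
\begin{tabular}{llll}
\toprule
Result & Time & Noise & Computation times\\
\midrule
Rennala SGD \cite{rennala}, Ringmaster ASGD \cite{ringmaster} & $O(\Ti)$ & $p=2$ & independent of samples\\
RANSGDm \cite{wuluo} & $O_p(\Ti)$ & $p\in(1,2]$ & independent of samples\\
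Trust-NSGD (Corollary~\ref{cor:upper}) & $O_p(T^\star)$ & $p\in(1,2]$ & may depend on samples\\
\midrule
Zero-respecting algorithms \cite{wuluo} & $\Omega_p(\Ti)$ & $p\in(1,2]$ & independent of samples\\
Sound algorithms (Theorem~\ref{thm:lower}) & $\Omega_p(T^\star)$ & $p\in(1,2]$ & may depend on samples\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have determined, for small $\eps$ and high dimension, the worst-case time complexity of asynchronous nonconvex optimization with unknown speeds and sample-dependent computation times.
The server pays once per phase to learn which workers it can rely on. Under heavy tails, this cost can exceed that of the optimization itself.

The results are theoretical, and we have not tried to make the constants small.
We have not determined the optimal expected time for general profiles, nor the complexity under arbitrary computation dynamics.
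It would also be useful to reach \eqref{eq:star} without storing the gradients of a round.

\appendix

\section{The Proofs for Results in Sections \ref{sec:alg} and \ref{sec:analysis}}\label{app:upper}

We use two known inequalities \cite[Lemmas 7 and 10]{hubler}.
For $a,b\in\R^d$ with $b\ne0$,
\begin{align}\label{eq:angle}
\langle a,b\rangle/\|b\|\ge\|a\|-2\|a-b\|.
\end{align}
For independent centered random vectors $X_1,\dots,X_N$ in $\R^d$ and $p\in[1,2]$,
\begin{align}\label{eq:vbe}
\E\Big\|\sum_{i}X_i\Big\|^p\le2\sum_i\E\|X_i\|^p.
\end{align}

\subsection{The Proof of Lemma \ref{lem:mass}}

\begin{proof}
The bound $w_S\ge\pi_S/2$ is clear from line~\ref{line:w}.
Suppose that a round begins with $\sum_Sw_S\le1$ and ends at check $N$.
Put $E_0=\sum_Sw_S$, so that $E_{N-1}<2{\rm e}^4$ also when $N=1$.
A team that is punctual at check $N$ was complete at check $N-1$, and its count $n_S$ has since grown by at most one. Hence
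\[
\sum_{S\text{ punctual}}w_S\,{\rm e}^{n_S/B}\le{\rm e}^{1/B}E_{N-1}\le2{\rm e}^5 .
\]
The new weights therefore sum to at most $1/2+1/2$.
Finally, teams with $n_S<4B$ contribute at most ${\rm e}^4\le E_N/2$ to $E_N$.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:error}}

\begin{proof}
Condition on the history up to the publication of $x_k$. This fixes $x_k$ and $w$.
For a fixed team $S$, list the answers to its jobs of round $k$ in order of start, whether or not they are delivered.
When the round ends, continue the list with fresh oracle answers at $x_k$.
Whether a job enters the list is determined before its sample is drawn.
So each entry has the law of $G(x_k;\xi)$ given the earlier entries, and the list is i.i.d.

Let $e_{S,r}$ be the distance from $\nabla f(x_k)$ to the median of means of the first $rB$ entries.
By \eqref{eq:vbe} and Jensen's inequality, each block mean has expected error at most $2^{1/p}\sigma B^{-(p-1)/p}\le2\eps$.

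Suppose that more than $r/2$ block means have error at most $s$, and call them good.
The ball of a good block mean has radius at most $2s$, so the selected ball does too.
The selected ball contains a good block mean, and hence $e_{S,r}\le3s$.
Markov's inequality and a union bound over sets of blocks now give, for $t\ge24\eps$,
\[
\Pr(e_{S,r}>t)\le2^r\Big(\frac{6\eps}{t}\Big)^{r/2}=\Big(\frac{24\eps}t\Big)^{r/2}.
\]
Let $\bar\eps=24{\rm e}^4\eps$. For $r\ge4$, integration over $t\ge\bar\eps$ yields
$\E(e_{S,r}-\bar\eps)_+\le\bar\eps\,{\rm e}^{-2r}/(r/2-1)\le\bar\eps\,{\rm e}^{-2r}$.
Thus
\[
Y_S:=\sum_{r\ge4}{\rm e}^{r+1}(e_{S,r}-\bar\eps)_+
\qquad\text{satisfies}\qquad \E Y_S\le\bar\eps\sum_{r\ge4}{\rm e}^{1-r}\le\bar\eps .
\]

At the end of the round, put $r_S=\lfloor n_S/B\rfloor$.
By Lemma~\ref{lem:mass}, team $S$ is drawn with probability at most ${\rm e}^{-4}w_S\,{\rm e}^{r_S+1}$, and only if $r_S\ge4$.
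If it is drawn, the error of $v_k$ is $e_{S,r_S}$. Therefore
\[
\E\|v_k-\nabla f(x_k)\|\le\bar\eps+{\rm e}^{-4}\sum_Sw_S\,\E Y_S\le(1+{\rm e}^{-4})\bar\eps\le1400\eps.\qedhere
\]
\end{proof}

\subsection{The Proof of Lemma \ref{lem:Phi}}

\begin{proof}
Write $\mu=\tau_jV_j\ge1$ and $\nu=n-m$, so that ${\rm e}^\lambda=1+\nu/\mu\le n$.
Choose $\alpha\in\mathcal A$ with ${\rm e}^{-\lambda}/4\le\alpha\le{\rm e}^{-\lambda}/2$, and let $g(v)=\log(1-\alpha+\alpha{\rm e}^v)$.
Keeping only this $\alpha$ in \eqref{eq:prior} gives
\[
\log\Phi(z)\ge\log\alpha+\nu\log(1-\alpha)+\sum_{i\le m}g\Big(\frac z{B\tau_i}\Big).
\]
The first term is at least $-\lambda-\log4\ge-\mu\lambda-2$.
Since $\alpha\le1/2$, the second is at least
\[
-2\alpha\nu\ge-\mu\,\frac{\nu/\mu}{1+\nu/\mu}\ge-\mu\lambda .
\]
For the third, put $v=z/(B\tau_j)$.
The function $g$ is convex, vanishes at $0$, and is nonnegative on $[0,\infty)$.
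So $g(z/(B\tau_i))\ge(\tau_j/\tau_i)g(v)$ for $i\le j$, and the sum is at least $\mu g(v)$.
By the choice of $\alpha$ and the concavity of the logarithm,
\[
g(v)\ge\log\Big(1+\frac{{\rm e}^{v-\lambda}-{\rm e}^{-\lambda}}4\Big)
\ge\log\Big(\frac34+\frac{{\rm e}^{v-\lambda}}4\Big)\ge\frac{v-\lambda}4 .
\]
As $\mu v=zV_j/B$, we obtain $y\ge zV_j/(4B)-\frac94\tau_jV_j\lambda-2$. Rearranging proves the claim.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:phase}}

\begin{proof}
Let $b\le b'$ be the endpoints of $I$, and label the workers as in this phase.
We have $\tau_m\le D/2$, and a job that starts at $u\in I$ has its deadline in $[u+\tau_m,u+D]$.
Workers never pause, so Definition~\ref{dfn:regular} gives two facts about each worker $i\le m$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $u\in I$ and $u+\tau_m<b'$, then each of its jobs started by time $u$ is delivered by time $u+\tau_m$.
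\item In an open subinterval of $I$ of length $l$, it starts at least $l/\tau_i-1\ge(l-\tau_m)/\tau_i$ jobs.
\end{enumerate}

\emph{Intervals without an update.}
Let $(s,s')\subseteq I$ contain no update, and suppose that $z=s'-s-3D>0$.
By (ii), some job starts in $(s,s'-2D)$. Let $N$ be the last such job.
Check $N$ takes place in $(s,s')$, so $E_N<2{\rm e}^4$.
At this check, every $S\subseteq[m]$ is complete by (i), and $n_S\ge z\sum_{i\in S}1/\tau_i$ by (ii).
Since $w\ge\pi/2$, we get $\Phi(z)\le4{\rm e}^4\le{\rm e}^6$. Lemma~\ref{lem:Phi} then gives
\begin{align}\label{eq:piece}
s'-s\le3D+32B/V_j+9B\tau_j\lambda,
\end{align}
and this also holds when $z\le0$.
This proves the lemma if $k_I=0$.
Otherwise it bounds the part of $I$ before the first update and the part after the last one.

\emph{Full rounds.}
Between these two parts lie $k_I-1$ full rounds.
Suppose that round $k$ is one of them and lasts from $t_k$ to $t_{k+1}<b'$. Put $z_k=(t_{k+1}-t_k-2D)_+$.
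The job whose check ends the round starts at a time in $[t_{k+1}-D,\,t_{k+1}-\tau_m]$.
At this check, every $S\subseteq[m]$ is punctual by (i), and $n_S\ge z_k\sum_{i\in S}1/\tau_i$ by (ii).

Let $Z$ be the sum of $z_k$ over the full rounds. After these rounds, line~\ref{line:w} has produced
\[
w_S\ge\frac{\pi_S}2\,(4{\rm e}^5)^{-(k_I-1)}\exp\Big(\frac ZB\sum_{i\in S}\frac1{\tau_i}\Big)\qquad\text{for all }S\subseteq[m].
\]
The weights sum to at most $1$, so $\Phi(Z)\le2(4{\rm e}^5)^{k_I-1}\le{\rm e}^{7k_I}$.
By Lemma~\ref{lem:Phi}, the full rounds have total length at most
\[
2k_ID+Z\le2k_ID+(28k_I+8)B/V_j+9B\tau_j\lambda .
\]
Adding \eqref{eq:piece} twice finishes the proof.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:upper}}

\begin{proof}
(a) Smoothness and \eqref{eq:angle} give
\[
f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|v_k-\nabla f(x_k)\|+L\eta^2/2,
\]
and this is also true when $v_k=0$.
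Take expectations, sum over $k$, and apply Lemma~\ref{lem:error}:
\[
\E\|\nabla f(\hat x)\|\le\frac\Delta{\eta K}+2800\eps+\frac{L\eta}2\le3000\eps .
\]

(b) Let $(j,m)$ attain the minimum in \eqref{eq:star}, and let $T=400T^\star(\tau,J)$. Then $T\ge64K\tau_m$.
Suppose that a run is $(\tau,J)$-regular on $[0,T]$ and has not stopped by time $T$.
Sum the bound of Lemma~\ref{lem:phase} over the at most $J\le K$ phases, using $\sum_Ik_I\le K$:
\[
\frac T2\le8KD+100\frac{KB}{V_j}+27JB\tau_j\lambda .
\]
Since $8KD=T/4$, this gives $T\le400KB/V_j+108JB\tau_j\lambda<400T^\star(\tau,J)$, a contradiction.
\end{proof}

\subsection{The Proof of Corollary \ref{cor:compare}}

\begin{proof}
The first inequality follows from $V_j\le V_m$.
For the second, let $m$ attain the minimum in \eqref{eq:ind} and take $j=m$.
Since $\tau_mV_m\ge m$, the last term of \eqref{eq:star} is at most $JB\tau_m\log n$, and $K\tau_m\le\Ti(\tau)$.

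For the half-straggler profile, the choice $j=m=n/2$ gives both upper bounds.
Every choice has $\tau_m\ge1$ and $V_j\le n$, which accounts for the terms $K$ and $KB/n$ in the lower bounds.
If $m\le n/2$, the last term of \eqref{eq:star} is at least $JB\log2$.
If $m>n/2$, then $K\tau_m\ge KB\ge JB$.
\end{proof}

\section{The Proofs for Results in Section \ref{sec:lower}}\label{app:lower}

\subsection{Preliminaries for Lower Bound Analysis}

Fix smooth nonincreasing functions $\psi,\varphi:[0,\infty)\to[0,\infty)$ as follows.
The function $\psi$ equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$.
The function $\varphi$ is constant near $0$, vanishes on $[3,\infty)$, and has $\varphi'\le-2$ on $[1/4,2]$.

Let $a_1,\dots,a_M\in\R^\ell$ be unit vectors, where $M\ell\le d$.
For $x\in\R^d$, let $x^{(1)},\dots,x^{(M)}\in\R^\ell$ be its first $M$ blocks of coordinates.
Put $\delta_r=\|x^{(r)}-a_r\|$, $\psi_r=\psi(\delta_r)$ and $\psi_0=1$, and define
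\[
h_r(x)=\psi_{r-1}\,\varphi(\delta_r),\qquad h(x)=\frac12\|x\|^2-\sum_{r=1}^Mh_r(x).
\]

\begin{lem}\label{lem:chain}
There is an absolute constant $C_1\ge1$ such that $\|\nabla h_r\|\le C_1$, the function $h$ is $3C_1$-smooth, and $h(0)-\inf h\le C_1M$.
Moreover, $\|\nabla h(x)\|\ge1$ whenever $\delta_M>1/4$.
\end{lem}

\begin{proof}
The functions $\psi$ and $\varphi$ are constant near $0$ and near infinity.
Hence the value, the gradient and the Hessian operator norm of each $h_r$ are bounded by an absolute constant $C_1\ge1$.
The terms with even $r$ depend on disjoint blocks, and so do those with odd $r$. Thus $\|\nabla^2h\|\le1+2C_1$.
Also $h(0)\le0$ and $h\ge-C_1M$.

Let $r$ be the first index with $\delta_r>1/4$, so that $\psi_{r-1}=1$.
The derivative of $h$ along the unit vector $y=(x^{(r)}-a_r)/\delta_r$ in block $r$ is
\[
\langle x^{(r)},y\rangle-\varphi'(\delta_r)-\psi'(\delta_r)\varphi(\delta_{r+1})\ge\delta_r-1-\varphi'(\delta_r),
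\]
where the last term on the left is absent if $r=M$.
The right side is at least $1$, both for $\delta_r\le2$ and for $\delta_r\ge2$.
\end{proof}

Let $r(x)=1+\max\{0\le r\le M:\psi_r>0\}$ and $h_{M+1}=0$.
For $r>r(x)$, the nonnegative function $\psi_{r-1}$ vanishes at $x$, and so $\nabla h_r(x)=0$.
With $\xi\sim{\rm Bernoulli}(q)$, define
\begin{align}\label{eq:oracle}
H(x;\xi)=x-\sum_{r<r(x)}\nabla h_r(x)-\frac\xi q\nabla h_{r(x)}(x).
\end{align}
This oracle is unbiased for $\nabla h$, and
\begin{align}\label{eq:moment}
\E\|H(x;\xi)-\nabla h(x)\|^p\le C_1^p\,\E|\xi/q-1|^p\le2C_1^pq^{1-p}.
\end{align}

The next lemma distributes the spare workers.
Given numbers $s_i$ for $j_0<i\le n$, we say that a set of these workers \emph{covers} the labels $j_0+1,\dots,m$ if each such label $j$ can be given a different worker $i$ of the set with $s_i\le\tau_j$.

\begin{lem}\label{lem:pool}
Let $0\le j_0\le m\le n$ and $\omega,D>0$. Suppose that $\tau_j\le D$ and
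\begin{align}\label{eq:pool}
\tau_jV_j\big({\rm e}^{200\omega/\tau_j}-1\big)\le n-m\qquad\text{for all }j_0<j\le m.
\end{align}
Then there are $s_i\in[\min\{\tau_1,D\},D]$ for $j_0<i\le n$, with $s_i=\tau_i$ for $i\le m$, that have the following property.
If the workers $i>j_0$ survive independently with probabilities at least ${\rm e}^{-\omega/s_i}$, then the survivors cover the labels $j_0+1,\dots,m$ with probability at least $9/10$.
\end{lem}

\begin{proof}
Call the $\nu=n-m$ workers $i>m$ spares. Any spare not used below gets $s_i=D$.
There is nothing to prove if $j_0=m$. Otherwise \eqref{eq:pool} forces $\nu\ge1$.
Call a label $j\in(j_0,m]$ \emph{slow} if $\tau_j\ge20\omega$, and \emph{fast} otherwise.

\emph{Slow labels.}
If there are any, take $\nu_0=\lceil\nu/2\rceil$ spares, and set their $s_i$ to the smallest $\tau_j$ of a slow label.
By \eqref{eq:pool} with $j=m$, we have $200\,\omega V_m\le\nu$.
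A worker fails to survive with probability at most $\omega/s_i$.
So the expected number of losses among these spares and the workers $j$ with slow labels is at most
\[
\nu_0/20+\omega V_m\le0.06\,\nu_0 .
\]
By Markov's inequality, with probability at least $0.94$ there are at most $\nu_0$ losses. The surviving spares then replace all lost workers with slow labels.

\emph{Fast labels.}
Suppose that these are $j_0+1,\dots,j_1$, and put $y_j={\rm e}^{\omega/\tau_j}$.
We have $y_j^{200}\ge{\rm e}^{10}$ and $\tau_jV_j\ge j$, so \eqref{eq:pool} gives $j\,y_j^{200}\le2\nu$.
Hence $y_j\le\sqrt{2\nu/j}$ and $j_1\le2\nu{\rm e}^{-10}$.
For each fast $j$, form a group of $\lceil8y_j\rceil$ workers with $s_i=\tau_j$, consisting of worker $j$ and of spares.
The number of spares needed is at most
\[
8\sum_{j\le j_1}\sqrt{2\nu/j}\le16\sqrt{2\nu j_1}\le32{\rm e}^{-5}\nu<\nu/2,
\]
so the remaining $\lfloor\nu/2\rfloor$ spares suffice.
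Let $X_r$ be the number of survivors in the first $r$ groups. It is a sum of independent indicators with mean at least $8r$, so
\[
\Pr(X_r<r)\le{\rm e}^r\,\E{\rm e}^{-X_r}\le{\rm e}^{r-8r(1-1/{\rm e})}\le{\rm e}^{-4r}.
\]
These probabilities sum to less than $0.02$.
If $X_r\ge r$ for all $r$, we can cover the fast labels greedily in increasing order.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:lower}}

\begin{proof}
Write $T^\star=T^\star(\tau,J)$ and $T=c_pT^\star$, where $c_p\le1$ will be chosen small.
We show that no sound algorithm stops by time $T$ on almost every run that is $(\tau,J)$-regular on $[0,T]$.

\paragraph{Part I: The instance.}
Set
\[
M=\Big\lfloor\frac{L\Delta}{12C_1^2\eps^2}\Big\rfloor,\quad
q=\Big(\frac{4C_1\eps}\sigma\Big)^{\frac p{p-1}},\quad
f(x)=\frac{12C_1\eps^2}{L}\,h\Big(\frac{Lx}{6C_1\eps}\Big),\quad
G(x;\xi)=2\eps H\Big(\frac{Lx}{6C_1\eps};\xi\Big).
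\]
By Lemma~\ref{lem:chain} and \eqref{eq:moment}, this is an instance.
We identify each point $x$ with its rescaling $Lx/(6C_1\eps)$. Then $\|\nabla f(x)\|\ge2\eps$ whenever $\delta_M>1/4$.
The condition on $\eps$ ensures
\begin{align}\label{eq:params}
8\le M\le K\le CM,\qquad q\le1/2,\qquad qB\le C_p .
\end{align}
Take $\ell=\lfloor d/M\rfloor$, and draw $a_1,\dots,a_M$ independently and uniformly from the unit sphere of $\R^\ell$.

\paragraph{Part II: The scheduler.}
Define
\[
D=\frac{4T}M,\qquad J_0=\min\{J,\lfloor M/8\rfloor\},\qquad T_1=\frac{2T}{J_0},\qquad\omega=2qT_1 .
\]
By \eqref{eq:params} and $J\le K$, we have $J\le CJ_0$.
Let $m$ be the number of indices with $\tau_i<D$.
Let $j_0$ be the largest $j\in\{0,\dots,m\}$ with $qTV_j\le M/40$, where $V_0=0$.

For $j_0<j\le m$ we have $K\tau_m\le4TK/M$ and $KB/V_j\le40qBTK/M$.
If $c_p$ is small, both are at most $T^\star/3$. The definition \eqref{eq:star} then gives
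\[
\tau_j\log\Big(1+\frac{n-m}{\tau_jV_j}\Big)\ge\frac{T^\star}{3JB}\ge\frac{800qT}{J_0}=200\omega,
\]
where the second inequality again holds for small $c_p$.
This is \eqref{eq:pool}.
Take $s_i$ from Lemma~\ref{lem:pool} for $i>j_0$, and put $s_i=\tau_i$ for $i\le j_0$.
A job of worker $i$ with sample $\xi$ takes time
\begin{align}\label{eq:times}
t_i(\xi)=\begin{cases}D,&i>j_0\text{ and }\xi=1,\\ s_i,&\text{otherwise,}\end{cases}
\end{align}
unless it is flushed as described next. All durations are at most $D$.

Say that a job of worker $i$ \emph{matures} when it has run for time $s_i$.
The scheduler runs $J_0$ consecutive phases.
At the start of a phase, all workers $i>j_0$ are survivors. Such a worker is lost for the rest of the phase when one of its jobs with $\xi=1$ matures.
The phase ends as soon as the survivors fail to cover the labels $j_0+1,\dots,m$, and it is then called \emph{short}. Otherwise it ends after time $T_1$.
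At the end of each phase except the last, the scheduler \emph{flushes}: it delivers all running jobs at once.
For $J=1$ there is no flush, and the scheduler is just \eqref{eq:times}.

Each phase has the property required in Definition~\ref{dfn:regular}.
To see this, keep the labels $1,\dots,j_0$, and assign the labels $j_0+1,\dots,m$ by a cover that is valid just before the phase ends.
No job of a covering worker $i$ occupies more than $s_i$ units of the phase.
The other workers get the labels $j>m$, for which $\tau_j\ge D$.

\paragraph{Part III: An idealized run.}
Put $R_0=0$. Let $R_r$ be the first delivery time of a job that has $\xi=1$ and started at or after $R_{r-1}$, with $R_r=\infty$ if there is none.
For $r\le M$, a job started in $[R_{r-1},R_r)$ belongs to \emph{stage $r$}.
In the \emph{idealized run}, such a job is answered by \eqref{eq:oracle} with $r(x)$ replaced by $1+\max\{0\le r'<r:\psi_{r'}>0\}$. Later jobs receive the true answer.
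The idealized answer in stage $r$ has three properties:
\begin{itemize}[leftmargin=0.5cm,itemsep=0pt]
\item among the hidden vectors, it depends only on $a_1,\dots,a_r$;
\item if $\xi=0$, it depends only on $a_1,\dots,a_{r-1}$;
\item it equals the true answer if $\delta_{r'}\ge1/2$ for all $r'\ge r$.
\end{itemize}
We couple the two runs through the same seed and samples, and we bound three bad events in the idealized run.
The sample of a job has no effect before the job matures or is flushed, so we may draw it at that moment.

\emph{Event 1: the $J_0$ phases end before time $T$.}
In one phase, at most $T_1/s_i$ jobs of worker $i$ mature.
Draw $\lfloor T_1/s_i\rfloor$ samples for them in advance, independently for each worker and phase.
They are all zero with probability at least $(1-q)^{T_1/s_i}\ge{\rm e}^{-\omega/s_i}$, because $q\le1/2$.
By Lemma~\ref{lem:pool}, each phase is short with probability at most $1/10$.
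Event 1 requires more than $J_0/2$ short phases, so its probability is at most $1/5$ by Markov's inequality.

\emph{Event 2: $R_M\le T$.}
The times $R_1,\dots,R_M$ are then distinct, and the job that defines $R_r$ runs within $[R_{r-1},R_r]$.
At most $J_0\le M/8$ of these $M$ jobs are flushed, and at most $T/D=M/4$ of them last $D$.
So more than $M/2$ of them are mature jobs with $\xi=1$ of workers $i\le j_0$.
The expected number of such jobs by time $T$ is at most $qTV_{j_0}\le M/40$.
Hence Event 2 has probability at most $1/20$.

\emph{Event 3: a hidden vector is guessed.}
The choice $j=m=1$ in \eqref{eq:star} shows that $T\le\tau_1(K+KB+KB\log n)$.
So the number of jobs delivered by time $T$ is at most
\[
Q=n\big(T/\min\{\tau_1,D\}+J_0\big)\le(nKB)^C .
\]
Let $P_r$ consist of the points of the stage-$r$ jobs that are delivered before $\min\{R_r,T\}$ or are running just before that time.
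Add the output to $P_r$ if it is produced before $R_r$.
Then $|P_r|\le Q+n+1$, and $P_r$ contains the point of every stage-$r$ job delivered by time $T$.
Event 3 is that, for some $r\le r'\le M$, a point of $P_r$ has $\delta_{r'}<1/2$.

Every answer delivered before $R_r$ comes from an earlier stage, or from stage $r$ with $\xi=0$.
The scheduler uses only samples and times. Hence $P_r$ is independent of $a_r,\dots,a_M$.
For a fixed $y\in\R^\ell$ and a uniform unit vector $a$, the inequality $\|y-a\|<1/2$ implies $y\neq0$ and $\langle a,y/\|y\|\rangle\ge1/2$.
A spherical cap $\{a:\langle a,v\rangle\ge t\}$ with $\|v\|=1$ has measure at most ${\rm e}^{-\ell t^2/2}$ \cite[Lemma 2.2]{ball}.
So Event 3 has probability at most $M^2(Q+n+1){\rm e}^{-\ell/8}$, which is at most $1/20$ by the condition on $d$.

\paragraph{Part IV: The time complexity.}
With probability at least $7/10$, none of the three events occurs.
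Without Event 3, every idealized answer delivered by time $T$ is the true one, so the two runs coincide on $[0,T]$.
Without Event 1, the run is $(\tau,J)$-regular on $[0,T]$.
If the algorithm stops by time $T$ on such runs, then without Event 2 its output lies in $P_M$. It therefore has $\delta_M\ge1/2$.
This gives
\[
\E\|\nabla f(\hat x)\|\ge\tfrac7{10}\cdot2\eps>\eps .
\]
The same inequality holds for some fixed $a_1,\dots,a_M$, so the algorithm is not sound. This proves the first statement.

For the second statement, let $J=1$, so that the scheduler is \eqref{eq:times}.
Suppose that, for every instance and every permutation $\varpi$, the algorithm stops by time $T$ almost surely under the times $t_i^\varpi(\xi)=\min\{t_i(\xi),\tau_{\varpi(i)}\}$.
Replace Event 1 by the event that the single phase is short, which has probability at most $1/10$.
If the phase is not short, a cover at time $T_1=2T$ defines a permutation $\varpi$ as in Part II.
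For each worker $i$, either $t_i^\varpi=t_i$, or $s_i\le\tau_{\varpi(i)}$ and none of its jobs with $\xi=1$ matures by time $T$.
So the run coincides on $[0,T]$ with the run under $t^\varpi$ that has the same seed and samples.
There are finitely many permutations. Hence, almost surely, the algorithm stops by time $T$ whenever the phase is not short.
The contradiction above then applies unchanged.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:expected}}

\begin{proof}
Set
\[
\ell=\lceil\log_2(8n)\rceil,\qquad\beta=\frac1{32\ell},\qquad
\rho=\Big(\frac{32\eps}{\beta\sigma}\Big)^{\frac p{p-1}},\qquad T=\frac1{2\rho}.
\]
Then $T<B$ and $T/8\ge c_pB/\log^{p/(p-1)}(8n)$.
Suppose for contradiction that the expected running time is always at most $T/8$.

For $\theta\in\{-1,1\}$, let $f_\theta(x)=Lx^2/2+16\eps\theta x$. Its initial gap is $128\eps^2/L\le\Delta$.
The inequality $|f_\theta'(\hat x)|<16\eps$ implies $\theta\hat x<0$.
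Let $\mathcal E_\theta$ be the event that the algorithm stops by time $T$ with $\theta\hat x<0$.
For any valid oracle for $f_\theta$ and any scheduler allowed in the theorem, Markov's inequality gives
\begin{align}\label{eq:markov}
\Pr(\mathcal E_\theta)\ge1-\frac18-\frac1{16}.
\end{align}
The events $\mathcal E_1$ and $\mathcal E_{-1}$ are disjoint.
If $\rho>1$, take exact gradients and unit times. Nothing is delivered by time $T<1$, so \eqref{eq:markov} cannot hold for both signs.

Now let $\rho\le1$. Take $\xi\in\{-1,0,1\}$ with $\Pr(\xi=0)=1-\rho$ and $\Pr(\xi=\pm1)=\rho(1\pm\beta\theta)/2$, and let
\[
G(x;\xi)=Lx+\frac{\sigma\xi}{2\rho^{1/p}} .
\]
Its mean is $Lx+\theta\sigma\beta\rho^{(p-1)/p}/2=f_\theta'(x)$.
The second term of $G$ has $L^p$ norm $\sigma/2$, so the centered noise has $L^p$ norm at most $\sigma$.

Say that a job matures when it has run for one unit of time. Each worker $i$ carries a number $W_i$, initially $1$.
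Whenever one of its jobs with $\xi\ne0$ matures, $W_i$ is multiplied by $(1-\beta)/(1+\beta\theta\xi)$, which lies in $[1-2\beta,1]$.
Draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$ in advance. We compare two schedulers, both of which use the updated value of $W_i$.
\begin{itemize}[leftmargin=0.5cm,itemsep=0pt]
\item The \emph{reference} scheduler delivers a job at maturity if $U_i\le W_i$. Otherwise the job lasts $B$.
\item The \emph{actual} scheduler delivers a job at maturity if $U_i\le\max\{W_i,15/16\}$. Otherwise the job lasts $B$.
\end{itemize}

Consider the reference scheduler and a worker that has not yet been held up.
Given the past, its $U_i$ is uniform on $[0,W_i]$.
So its next mature job is delivered with $\xi=0$ with probability $1-\rho$, and with each of $\xi=\pm1$ with probability $\rho(1-\beta)/2$.
With the remaining probability the worker is held up. It then delivers nothing more by time $T$, since $W_i$ never increases.
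These probabilities do not involve $\theta$.
Hence, under the reference scheduler, the law of what the algorithm observes on $[0,T]$ is the same for both signs.

The two schedulers agree as long as $W_i\ge15/16$ for all $i$.
This can fail only if some worker has more than $\ell$ mature jobs with $\xi\ne0$.
A worker has at most $T$ mature jobs by time $T$, so the probability of this event is at most $n(\rho T)^{\ell+1}\le n2^{-\ell}\le1/8$.

Under the actual scheduler, all jobs of the workers with $U_i\le15/16$ take one unit.
By Markov's inequality, there are at least $\lceil n/2\rceil$ such workers with probability at least $7/8$.
For each such value of $(U_1,\dots,U_n)$, the actual scheduler is allowed in the theorem, so \eqref{eq:markov} applies.
Under the reference scheduler we therefore have
\[
\Pr(\mathcal E_\theta)\ge1-\frac18-\frac1{16}-\frac18-\frac18=\frac9{16}\qquad\text{for both }\theta=\pm1 .
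\]
Two disjoint events cannot both have probability above $1/2$ under the same law. This contradiction proves the theorem.
\end{proof}

\end{document}
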